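\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GED}{\mathrm{GED}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp rates for powered order statistics from the general error distribution at extreme and intermediate ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Let $M_{n,r}$ be the $r$th largest of $n$ independent observations from the general error distribution $\GED(v)$. Lu and Peng expanded the distribution function of the normalized $|M_{n,r}|^p$ at a fixed point, for fixed $r$ and $p$. We prove an expansion in total variation that is uniform over ranks $r=o(n)$ and bounded powers $p>0$. For $v\ne1$ we then find, with exact constants, the least Kolmogorov and total variation distances to the extreme value law of rank $r$ over all affine normalizations. With $L=\log(n/r)$, their order is $r^{-1/2}L^{-1}$ for fixed $p\ne v$, $r^{-1/2}L^{-2}$ for $p=v$, and $r^{-1}L^{-3}$ for the best power, which depends on $n$ and $r$. In these three cases, again for $v\neq1$, the joint law of the $k$ largest observations can be normalized to approach its extreme value counterpart in total variation if and only if $k=o(\log^2n)$, $k=o(\log^4n)$ and $k=o(\log^6n)$, respectively. We also find the limiting distance at each threshold.
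\end{quote}

\section{Introduction}

For $v>0$, the general error distribution $\GED(v)$ has distribution function $G_v$ and density
\[
g_v(x)=\frac{v\exp(-\frac12|x/\lambda|^v)}{\lambda2^{1+1/v}\Gamma(1/v)},\qquad
\lambda=\Big(\frac{2^{-2/v}\Gamma(1/v)}{\Gamma(3/v)}\Big)^{1/2}.
\]
The values $v=2$ and $v=1$ give the normal and Laplace laws. Write $M_{n,1}\ge\dots\ge M_{n,n}$ for the ordered values of $n$ independent observations from $G_v$. Let $S_j$ be the partial sums of independent standard exponential variables, and put $\xi_j=-\log S_j$. Then $\xi_r$ has distribution function
\[
\Lambda_r(x)=\exp(-e^{-x})\sum_{j=0}^{r-1}\frac{e^{-jx}}{j!},
\]
which for fixed $r$ and $p>0$ is the limit law of a suitable affine image of $|M_{n,r}|^p$.

For normal maxima, Hall (1979) proved that the best uniform rate of convergence is $1/\log n$. Gasull et al.\ (2015) improved the constant in his bound, and Lei et al.\ (2025) found exact asymptotics in several distances for specified normalizations. Hall (1980) showed that squaring a normal order statistic of fixed rank gives the rate $1/\log^2n$. Expansions for powered normal maxima are due to Zhou and Ling (2016) and Li and Peng (2018), and the maximum from $\GED(v)$ was studied by Peng et al.\ (2010) and Jia and Li (2014). Lu and Peng (2019, Theorem 2.2) extended Hall's result to $\GED(v)$ with $v\ne1$. For fixed $r$, $p$ and $x$, and particular constants $c_n,d_n$, they gave the first two terms of $\Pp(|M_{n,r}|^p\le c_nx+d_n)-\Lambda_r(x)$. The leading term has order $1/\log n$ if $p\ne v$ and $1/\log^2n$ if $p=v$.

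Two other lines of work are close to ours. Teugels and Vanroelen (2004) and Wadsworth et al.\ (2010) used Box--Cox transformations to speed up the convergence of maxima. The latter authors proposed a power depending on $n$, chosen to cancel the penultimate shape parameter; it is $p^*(\log n)$ in the notation below. General total variation bounds were developed by Falk (1986) and Reiss (1989) for the $k$ largest observations, and by de Haan and Resnick (1996) for the maximum. For the $k$ largest of a normal sample, Falk's bound has order $\sqrt k\log^2(k+1)/\log n$. Falk (1990) showed that, among ultimately continuous and strictly increasing distribution functions, only generalized Pareto tails allow one normalization to serve every rank $o(n)$.

This paper strengthens the theorem of Lu and Peng in three ways. First, the expansion is proved in total variation, uniformly over ranks $r=o(n)$ and bounded powers. Second, for $v\ne1$ we minimize the error over all normalizing constants and all positive powers, and obtain its exact asymptotics at each such rank. In particular, for fixed $r$ the best rate is $1/\log^3n$. Third, for $v\neq1$ we solve the same minimization problem for the joint law of the $k=o(n)$ largest observations.

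Our constants are built from the quantile function. For $t>\log2$ put
\begin{equation}\label{eq:b}
b(t)=G_v^{-1}(1-e^{-t}),\qquad U_p=b^p,\qquad m=\frac{b'}{b},\qquad p^*=1-\frac{bb''}{b'^2},
\end{equation}
so that
\begin{equation}\label{eq:gamma}
\gamma_p:=U_p''/U_p'=m\,(p-p^*).
\end{equation}
For a rank $r<n/2$ put
\[
\eps=\frac rn,\qquad L=\log\frac nr,\qquad\theta=\sqrt{1-\eps},\qquad\kappa=\frac13\Big(\frac{1+\eps}{\theta}-1\Big),
\]
\begin{equation}\label{eq:coef}
\gamma=\gamma_p(L),\qquad\tilde\gamma=\theta\gamma+\kappa,\qquad\nu=2\gamma^2-\gamma_p'(L),\qquad\sigma=\frac{1-v}{vL^3}.
\end{equation}
The numbers $\theta$ and $\kappa=O(\eps)$ correct the variance and skewness of the $r$th order statistic when $r$ is large. We use the normalizing constants
\begin{equation}\label{eq:cd}
c_{n,r}=\theta U_p'(L),\qquad d_{n,r}=U_p(L)+c_{n,r}\Big(\log r+\frac\kappa r\Big).
\end{equation}
The power at which $\tilde\gamma$ vanishes is
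\begin{equation}\label{eq:pnr}
p_{n,r}=p^*(L)-\frac{\kappa}{\theta m(L)}=v+\frac{1-v+o(1)}{L}\qquad(L\to\infty),
\end{equation}
where the asymptotic form comes from Lemma \ref{lem:quantile}.

The results are stated in Section \ref{sec:main}. Section \ref{sec:proofs} contains five lemmas followed by the proofs of the theorems.

\section{Main results}\label{sec:main}

For a function $F$ of bounded variation that vanishes at $\pm\infty$, let
\[
\|F\|_{\mathrm K}=\sup_x|F(x)|,\qquad\|F\|_{\TV}=\frac12\int|dF|.
\]
Then $\|F\|_{\mathrm K}\le\|F\|_{\TV}$. On differences of distribution functions these are the Kolmogorov and total variation distances. We write $x_n\asymp y_n$ if $x_n/y_n$ stays between two positive constants for large $n$.

\begin{theorem}\label{thm:expansion}
Let $v>0$ and $p_0>0$. There are $\eps_0,C>0$, depending only on $v$ and $p_0$, such that for all $1\le r\le\eps_0n$ and $0<p\le p_0$, with $u=x+\log r$,
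\[
\Pp\big(|M_{n,r}|^p\le c_{n,r}x+d_{n,r}\big)=\Lambda_r(x)+\Big(-\frac{\tilde\gamma}2u^2+\frac\nu6u^3\Big)\Lambda_r'(x)+\frac{\gamma^2}8u^4\Lambda_r''(x)+R(x),
\]
where
\[
\|R\|_{\TV}\le C\Big(\frac{|\gamma|+L^{-2}}{r^{3/2}L^2}+\frac Ln\Big).
\]
\end{theorem}

Now let $\|\cdot\|$ be either of the two norms, and define the least error
\[
\Delta_{n,r}(p)=\inf_{c>0,\ d\in\R}\big\|\Pp(|M_{n,r}|^p\le c\,\cdot+d)-\Lambda_r\big\|.
\]
Let $\Phi_r$ and $\varphi_r$ be the distribution function and density of $\sqrt r(\xi_r+\log r)$. Let $\Phi$ and $\varphi=\varphi_\infty$ be those of the standard normal law. For $j=2,3$ and $1\le r\le\infty$ put
\[
K_j(r)=\frac1{j!}\min\{\|Q\varphi_r\|:\ Q\text{ a monic polynomial of degree }j\}.
\]

\begin{theorem}\label{thm:single}
Let $v\ne1$, and let $r=r_n\ge1$ satisfy $r/n\to0$. The following hold in both norms.
\begin{itemize}
\item[(i)] For every bounded sequence $p=p_n>0$,
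\[
\Delta_{n,r}(p)\asymp\frac{|p-p_{n,r}|}{\sqrt r\,L}+\frac1{rL^3},
\]
and the constants \eqref{eq:cd} attain this order.
\item[(ii)] For fixed $p\ne v$ and for $p=v$, respectively,
\[
\Delta_{n,r}(p)\sim K_2(r)\frac{|p-v|}{v\sqrt r\,L},\qquad\Delta_{n,r}(v)\sim K_2(r)\frac{|1-v|}{v\sqrt r\,L^2}.
\]
\item[(iii)] Over all positive powers,
\[
\inf_{p>0}\Delta_{n,r}(p)\sim K_3(r)\frac{|1-v|}{v\,rL^3}.
\]
\end{itemize}
The constants $K_j(r)$ are positive and tend to $K_j(\infty)>0$ as $r\to\infty$. In total variation, $K_2(\infty)=\log2/\sqrt{2\pi}$. In the Kolmogorov norm, $K_2(\infty)=w_0/\sqrt{2\pi}$, where $w_0e^{w_0}=e^{-1}$.
\end{theorem}

For the joint law, let $d_{\TV}$ denote the supremum over Borel sets of the difference of probabilities, and put
\[
D_{n,k}(p)=\inf_{c>0,\ d\in\R}d_{\TV}\bigg(\Big(\frac{|M_{n,j}|^p-d}{c}\Big)_{j\le k},\ (\xi_j)_{j\le k}\bigg),\qquad\Psi(x)=2\Phi(x/2)-1.
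\]

\begin{theorem}\label{thm:joint}
Let $v\ne1$, and let $k=k_n\ge1$ satisfy $k/n\to0$. Evaluate $L,\gamma,\sigma$ at $r=k$, and put
\[
\Sigma=\Sigma_{n,k}(p)=\sqrt{k\{(\gamma+2\sigma)^2+\sigma^2\}}.
\]
\begin{itemize}
\item[(i)] For every bounded sequence $p=p_n>0$ we have $D_{n,k}(p)\asymp\min(1,\Sigma)$. If $k\to\infty$, then $D_{n,k}(p)\sim\Psi(\Sigma)$. Both relations also hold for the distance given by
\[
c=(1+\gamma+\sigma)U_p'(L),\qquad d=U_p(L)+c\log k.
\]
\item[(ii)] If $k\to\infty$, then
\begin{align*}
D_{n,k}(p)&\sim\Psi\Big(\frac{|p-v|\sqrt k}{v\log n}\Big)\qquad\text{for fixed }p\ne v,\\
D_{n,k}(v)&\sim\Psi\Big(\frac{|1-v|\sqrt k}{v\log^2n}\Big),\qquad
\inf_{p>0}D_{n,k}(p)\sim\Psi\Big(\frac{|1-v|\sqrt k}{v\log^3n}\Big).
\end{align*}
For bounded $k$ the same relations hold with $\asymp$ in place of $\sim$.
\end{itemize}
\end{theorem}

\begin{remark}
For fixed $r$, the remainder in Theorem \ref{thm:expansion} is $O(L^{-3})$, and it is $O(L^{-4})$ when $p=v$. The constants in Theorem 2.2 of Lu and Peng (2019) differ from \eqref{eq:cd} by an affine map tending to the identity. Taylor's formula therefore recovers both of their expansions, now in total variation, up to slips in the printed coefficients. For instance, $p=v\neq1$ gives $\nu\sim-2\sigma$, so the coefficient of $x^3e^{-x}$ in their function $b_v$ should be $-\frac83(v^{-1}-1)\lambda^{3v}$.
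\end{remark}

\begin{remark}
For $v\neq1$, Theorem \ref{thm:single} shows that the rates of Lu and Peng cannot be improved by other constants at a fixed power. The power $p_{n,r}$ gains a further factor of order $1/(\sqrt r\,L)$ over $p=v$, and no power does better in order. When $r\to\infty$ the two laws being compared are both asymptotically normal, so the content of the theorem lies in the rate.
\end{remark}

\begin{remark}
Since $D_{n,k}(p)$ is nondecreasing in $k$, Theorem \ref{thm:joint}(ii) settles convergence for all sequences $1\le k\le n$ when $v\neq1$. The three distances tend to zero exactly when $k=o(\log^2n)$, $k=o(\log^4n)$ and $k=o(\log^6n)$, respectively. For $v=2$ and $p=1$, constants depending on $k$ remove the factor $\log^2(k+1)$ from Falk's bound, and the resulting order $\min(1,\sqrt k/\log n)$ is best possible.
\end{remark}

\section{The proofs}\label{sec:proofs}

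Put $a=1/v$. The letters $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on $n$, the rank, or $p\in(0,p_0]$. We take $\eps_0$ as small as needed, so that $L$ is large. For a polynomial $Q$, let $[Q]$ be the largest modulus of its coefficients. The variables
\[
T_{n,j}=-\log\{1-G_v(M_{n,j})\}
\]
are the upper order statistics of a standard exponential sample, and $|M_{n,j}|^p=U_p(T_{n,j})$ whenever $T_{n,j}>\log2$.

\begin{lemma}\label{lem:quantile}
\begin{itemize}
\item[(i)] As $t\to\infty$,
\[
m(t)\sim\frac at,\qquad p^*(t)=v+\frac{1-v+o(1)}t,\qquad p^{*\prime}(t)=-\frac{1-v+o(1)}{t^2}.
\]
Uniformly in $0<p\le p_0$, we have $\mu:=|\gamma|+L^{-2}\le C/L$ and
\begin{equation}\label{eq:nu}
\nu=-\sigma+O(|\gamma|/L)+o(L^{-3}).
\end{equation}
\item[(ii)] For some $\delta>0$, the equation $U_p(L+s(y))=U_p(L)+yU_p'(L)$ defines a smooth increasing function $s$ on $|y|\le\delta L$, with $|s|\le L/2$. It satisfies
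\[
s(0)=0,\quad s'(0)=1,\quad s''(0)=-\gamma,\quad s'''(0)=\nu,\qquad|s^{(j)}|\le C\mu L^{2-j}\quad(j=2,3,4).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $w=b^v/(2\lambda^v)$, so that $2\Gamma(a)e^{-t}=\int_w^\infty x^{a-1}e^{-x}dx$. Differentiation gives $w'=\rho(1/w)$, where
\[
\rho(y)=\int_0^\infty(1+yx)^{a-1}e^{-x}dx.
\]
The function $\rho$ is positive and $C^\infty$ on $[0,\infty)$, with $\rho(0)=1$ and $\rho'(0)=a-1$. Hence $y=1/w$ satisfies $y\sim1/t$ and $y'=-y^2\rho(y)$. From \eqref{eq:b},
\[
m=ay\rho(y),\qquad p^*=v+vy\rho'(y)/\rho(y).
\]
If $f$ is smooth, the $t$-derivative of $y^jf(y)$ is $y^{j+1}f_1(y)$ with $f_1$ smooth and $f_1(0)=-jf(0)$. This gives the three asymptotic formulas, and also
\begin{equation}\label{eq:symbol}
|m^{(j)}(t)|+|p^{*(j)}(t)|\le Ct^{-1-j}\qquad(j=1,2).
\end{equation}
Now $\mu\le C/L$ follows from \eqref{eq:gamma}, and \eqref{eq:nu} follows from $\gamma_p'=(m'/m)\gamma_p-mp^{*\prime}$.

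(ii) For $|t-L|\le L/2$ we have $|p-p^*(t)|\le|p-p^*(L)|+C/L\le CL\mu$. By \eqref{eq:gamma} and \eqref{eq:symbol},
\[
|\gamma_p^{(j)}(t)|\le C\mu L^{-j}\qquad(j=0,1,2).
\]
In particular, $U_p'(t)/U_p'(L)$ lies between two positive constants on this interval. So $s$ exists as claimed and $0<s'\le C$. With $\gamma_p$ and its derivatives evaluated at $L+s$,
\[
s''=-\gamma_ps'^2,\qquad s'''=(2\gamma_p^2-\gamma_p')s'^3,\qquad s^{(4)}=(7\gamma_p\gamma_p'-6\gamma_p^3-\gamma_p'')s'^4.
\]
The remaining assertions follow, since $\mu\le C/L$.
\end{proof}

The next bound is classical up to its constant; see Reiss (1989, Chapter 5). We include a short proof by density ratios, a method discussed by D\"umbgen et al.\ (2021).

\begin{lemma}\label{lem:poisson}
For $1\le k<n$, $d_{\TV}\big((T_{n,j}-\log n)_{j\le k},(\xi_j)_{j\le k}\big)\le k/n$.
\end{lemma}

\begin{proof}
The density of $(ne^{-T_{n,j}})_{j\le k}$ with respect to the law of $(S_j)_{j\le k}$ is
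\[
e^{y_k}(1-y_k/n)_+^{n-k}\prod_{i=0}^{k-1}(1-i/n).
\]
It is largest at $y_k=k$. Since
\[
\sum_{i=1}^k\log(1-i/n)\le\int_0^k\log(1-x/n)\,dx=-(n-k)\log(1-k/n)-k,
\]
it is at most $(1-k/n)^{-1}$. This implies the bound.
\end{proof}

\begin{lemma}\label{lem:phi}
The following hold uniformly in $r\ge1$.
\begin{itemize}
\item[(i)] For each fixed $j\ge0$, $|\varphi_r^{(j)}(z)|\le Ce^{-c_0|z|}$. Also $\varphi_r\ge c_0$ on $[-2,2]$.
\item[(ii)] In either norm, $c_0[Q]\le\|Q\varphi_r\|\le C[Q]$ for polynomials of degree at most three, and $\|Q\varphi_r\|\to\|Q\varphi\|$ as $r\to\infty$.
\item[(iii)] Let $F$ be $\Phi_r$ or $z^i\varphi_r$ with $0\le i\le3$. Let $h$ be a $C^1$ function on an interval $I$, with
\[
|h|\le(1+|z|)/2,\qquad|h'|\le1/2,\qquad|h|+|h'|\le\eta(1+z^4).
\]
For $N=1,2,3$, the variation on $I$ of $F(z+h)-\sum_{j<N}h^jF^{(j)}(z)/j!$ is at most $C\eta^N$.
\end{itemize}
\end{lemma}

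\begin{proof}
Put $J(u)=u+e^{-u}-1$ and $V(z)=rJ(z/\sqrt r)$. Then $\varphi_r=C_re^{-V}$, where $C_r=r^{r-1/2}e^{-r}/\Gamma(r)\to(2\pi)^{-1/2}$. Moreover,
\begin{equation}\label{eq:V}
V\ge c_0\min(z^2,|z|),\qquad V'=z-V/\sqrt r.
\end{equation}
Thus $\varphi_r^{(j)}/\varphi_r$ is a fixed polynomial in $z$, $V$ and $r^{-1/2}$. Since also $V\le C$ on $[-2,2]$, part (i) follows.

The upper bound in (ii) follows from (i), and the lower bound from $\|Q\varphi_r\|\ge c_0\sup_{[-1,1]}|Q|$. As $r\to\infty$, we have $V\to z^2/2$ and $V'\to z$ locally uniformly. Together with (i), this gives the convergence.

The function in (iii) equals
\[
\frac{h^N}{(N-1)!}\int_0^1(1-t)^{N-1}F^{(N)}(z+th)\,dt.
\]
Since $|z+th|\ge(|z|-1)/2$, its derivative is bounded by $C\eta^N(1+z^4)^Ne^{-c_0|z|}$.
\end{proof}

Lemma \ref{lem:poisson} is too crude for large ranks. The following refinement is what allows every $r=o(n)$.

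\begin{lemma}\label{lem:binomial}
Let $H$ be the distribution function of $Z=\sqrt r(T_{n,r}-L)/\theta$. For $r\le\eps_0n$,
\[
\Big\|H-\Phi_r+\frac\kappa{2\sqrt r}(z^2+2)\varphi_r\Big\|_{\TV}\le\frac{CL}n.
\]
\end{lemma}

\begin{proof}
Let $B$ be a large constant. If $r\le B\log n$, then $\eps=O(L/n)$. By Lemma \ref{lem:poisson} and Lemma \ref{lem:phi}(iii), $\|H-\Phi_r\|_{\TV}=O(\eps)$. Since $\kappa=O(\eps)$, the claim holds in this case.

Suppose $r>B\log n$. The density of $T_{n,r}$ is proportional to $e^{-rt}(1-e^{-t})^{n-r}$. So $H'$ is proportional to
\[
f(z)=C_r\exp\{-rJ_\eps(\theta z/\sqrt r)\},\qquad J_\eps(u)=\int_0^u\frac{e^x-1}{e^x-\eps}\,dx,
\]
with $J_\eps=\infty$ on $(-\infty,-L]$. The function $J_\eps$ is convex, $J_0=J$, and
\[
J_\eps'(0)=0,\qquad J_\eps''(0)=\theta^{-2},\qquad J_\eps'''(0)=-(1+\eps)\theta^{-4}.
\]
The difference $J_\eps(\theta u)-J(u)$ is smooth in $(\eps,u)\in[0,\eps_0]\times[-1,1]$ and vanishes at $\eps=0$. Hence
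\[
J_\eps(\theta u)-J(u)=-\kappa u^3/2+O(\eps u^4)\qquad(|u|\le1),
\]
and the modulus of this difference is at most $J(u)/2$. For $|z|\le\sqrt r$ it follows that
\[
\Big|f-\Big(1+\frac{\kappa z^3}{2\sqrt r}\Big)\varphi_r\Big|\le\frac{C\eps}r(z^4+z^6)e^{-V/2}.
\]
By convexity, $J_\eps(\theta u)$ and $J(u)$ are at least $c_0|u|$ for $|u|\ge1$. So $f$ and $(1+|z|^3)\varphi_r$ have integrals $O(e^{-c_0r})$ over $|z|>\sqrt r$, which is $O(1/n)$ if $B$ is large. Finally, by \eqref{eq:V},
\[
\{(z^2+2)\varphi_r\}'=-z^3\varphi_r+r^{-1/2}(z^2+2)V\varphi_r,
\]
and the last term has $L^1$ norm $O(r^{-1/2})$. Since $\eps/r=1/n$, we conclude that $f$ is within $O(1/n)$ in $L^1$ of
\[
\varphi_r-\frac\kappa{2\sqrt r}\{(z^2+2)\varphi_r\}'.
\]
This function has integral one, so normalizing $f$ costs only another $O(1/n)$.
\end{proof}

For the joint law put $u_j=\xi_j+\log k$ and $\|q\|_2^2=\int_0^\infty q(u)^2e^{-u}du$. The next lemma is a local asymptotic normality calculation, in the spirit of Falk (1995). We need it with a relative error, also when the distance tends to zero.

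\begin{lemma}\label{lem:lan}
Consider sequences $k\ge1$ and $\eta>0$ with $\eta\to0$ and $\sqrt k\eta=O(1)$. Let $Q$ be polynomials of degree at most three with $[Q]\asymp\eta$. Let $\tau(u)=u+h(u)$ be $C^1$ maps of $\R$ with
\[
\sup|h'|\to0,\qquad|h-Q|+|h'-Q'|\le o(\eta)(1+u^4).
\]
Then $D=d_{\TV}\big((\tau^{-1}(u_j))_{j\le k},(u_j)_{j\le k}\big)$ satisfies $D\asymp\sqrt k\eta$. If $k\to\infty$, then
\[
D\sim\Psi\big(\sqrt k\,\|Q-Q'\|_2\big).
\]
\end{lemma}

\begin{proof}
The $u_j$ are the points, in decreasing order, of a Poisson process with intensity $ke^{-u}du$. For $f$ of polynomial growth put
\[
\mathcal M(f)=\sum_{j\le k}f(u_j)-k\int_{u_k}^\infty fe^{-u}du.
\]
In the time variable $ke^{-u}$, this is a compensated Poisson integral stopped at $S_k$. Therefore
\begin{equation}\label{eq:iso}
\E\mathcal M(f)=0,\qquad\E\mathcal M(f)^2=k\,\E\int_{u_k}^\infty f^2e^{-u}du.
\end{equation}
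Each positive moment of $e^{-u_k}=S_k/k$ is bounded in $k$. So for each fixed $N$,
\begin{equation}\label{eq:mom}
\E\int_{u_k}^\infty(1+|u|)^Ne^{|u|/2}e^{-u}du\le C.
\end{equation}

The vector $(u_j)_{j\le k}$ has density $k^k\exp(-\sum_jx_j-ke^{-x_k})$ on $x_1>\dots>x_k$. Put $f=\log(1+h')-h$ and note that $\int_x^\infty e^fe^{-u}du=e^{-\tau(x)}$. The log-likelihood ratio of the two laws, evaluated at $(u_j)_{j\le k}$, is then
\[
\ell=\mathcal M(f)-k\int_{u_k}^\infty(e^f-1-f)e^{-u}du,
\]
and $D=\E(1-e^\ell)_+$. With $q=Q'-Q$, we have $|f-q|\le o(\eta)(1+u^8)$ and, eventually, $|f|\le(1+|u|)/2$. Using $|e^f-1-f-f^2/2|\le|f|^3e^{|f|}$ together with \eqref{eq:iso} and \eqref{eq:mom}, we obtain
\begin{equation}\label{eq:ell}
\E\Big|\ell-\mathcal M(q)+\frac k2\int_{u_k}^\infty q^2e^{-u}du\Big|=o(\sqrt k\eta).
\end{equation}

The map $Q\mapsto Q'-Q$ is invertible on polynomials of degree at most three. Passing to subsequences, we may assume that $q/\eta\to q_0\ne0$, that $\sqrt k\eta\to\zeta\ge0$, and that $k$ is either constant or tends to infinity. By \eqref{eq:iso}--\eqref{eq:ell}, the variables $\ell/(\sqrt k\eta)$ are uniformly integrable. Note also that $(1-e^\ell)_+\le|\ell|$.

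If $k$ is constant, then $\ell/\eta\to\mathcal M(q_0)$ in $L^1$. Hence $D/\eta\to\frac12\E|\mathcal M(q_0)|$, which is positive by \eqref{eq:iso}.

If $k\to\infty$, then $u_k\to0$ in probability. The compensated Poisson integral of $q_0$ over $(0,\infty)$ is a sum of $k$ independent, identically distributed, centered variables of variance $\|q_0\|_2^2$. It differs from $\mathcal M(q_0)$ by a variable with second moment $k\,\E|\int_{u_k}^0q_0^2e^{-u}du|=o(k)$. Thus $\ell/(\sqrt k\eta)$ converges in law to a normal variable with mean $-\zeta\|q_0\|_2^2/2$ and variance $\|q_0\|_2^2$. For a standard normal variable $W$, $\E(1-e^{xW-x^2/2})_+=\Psi(x)$. It follows that
\[
\frac D{\sqrt k\eta}\to\frac{\Psi(\zeta\|q_0\|_2)}\zeta,
\]
where the limit is read as $\|q_0\|_2/\sqrt{2\pi}$ if $\zeta=0$. This proves both assertions.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:expansion}.}
Put $\omega=\mu L^{-2}r^{-3/2}+L/n$. Let $F$ be the distribution function of
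\[
Y=\sqrt r\Big(\frac{|M_{n,r}|^p-d_{n,r}}{c_{n,r}}+\log r\Big).
\]
Under the substitution $z=\sqrt r(x+\log r)$, which preserves both norms, the assertion becomes
\begin{equation}\label{eq:zform}
F=\Phi_r+\Big(-\frac{\tilde\gamma z^2}{2\sqrt r}+\frac{\nu z^3}{6r}\Big)\varphi_r+\frac{\gamma^2z^4}{8r}\varphi_r'+O(\omega)\quad\text{in }\|\cdot\|_{\TV}.
\end{equation}

Let $A=\log^2(rL)$ and $I=[-A,A]$. Since $A/(\sqrt rL)$ is small, Lemma \ref{lem:quantile} allows us to define, on $I$,
\[
\tau(z)=\frac{\sqrt r}\theta\,s\Big(\frac\theta{\sqrt r}\Big(z+\frac\kappa{\sqrt r}\Big)\Big)=z+h(z).
\]
By Taylor's formula and the bounds $\kappa,1-\theta=O(\eps)$,
\begin{equation}\label{eq:h}
h(z)=\frac\kappa{\sqrt r}-\frac{\theta\gamma z^2}{2\sqrt r}+\frac{\nu z^3}{6r}+h_*(z),\qquad|h_*|+|h_*'|\le C\omega(1+z^4).
\end{equation}
Here $|\nu|\le C\mu/L$ and $\eps=e^{-L}\le C\mu$. Consequently $|h|+|h'|\le C\mu r^{-1/2}(1+z^4)$, and this is at most $1/2$ on $I$.

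On the event $\{Z\in\tau(I)\}$ we have $T_{n,r}\ge L/2>\log2$ and $Y=\tau^{-1}(Z)$. By Lemmas \ref{lem:phi} and \ref{lem:binomial}, the complementary event has probability $O(e^{-c_0A}+L/n)$. This is $O(\omega)$, because $\omega\ge(rL)^{-4}$. The explicit terms in \eqref{eq:zform} also have variation $O(\omega)$ outside $I$. It therefore suffices to compare them with $H\circ\tau$ on $I$.

An increasing substitution preserves variation. So Lemma \ref{lem:binomial} and Lemma \ref{lem:phi}(iii) give
\[
H\circ\tau=\Phi_r+h\varphi_r+\frac{h^2}2\varphi_r'-\frac\kappa{2\sqrt r}(z^2+2)\varphi_r
\]
up to a function whose variation on $I$ is $O(\mu^3r^{-3/2}+\eps\mu/r+L/n)=O(\omega)$. By \eqref{eq:h}, the function $h^2-\gamma^2z^4/(4r)$ and its derivative are bounded by
\[
C\Big(\frac\eps r+\frac{\mu^2}{Lr^{3/2}}+\omega\Big)(1+z^8)\le C\omega(1+z^8).
\]
Insert this estimate and \eqref{eq:h}. The two terms $\pm\kappa\varphi_r/\sqrt r$ cancel, and \eqref{eq:zform} follows. \qed

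\medskip
\noindent{\bf Proof of Theorem \ref{thm:single}.}
We first treat bounded powers. Put
\[
Q_0(z)=-\frac{\tilde\gamma z^2}{2\sqrt r}-\frac{\sigma z^3}{6r},\qquad\eta=\frac{|\tilde\gamma|}{\sqrt r}+\frac{|\sigma|}r.
\]
We have $|\gamma|\le2|\tilde\gamma|+Ce^{-L}$, $L/n=Le^{-L}/r$ and $\sigma\ne0$. Hence \eqref{eq:nu} and \eqref{eq:zform} yield
\begin{equation}\label{eq:lead}
\|F-\Phi_r-Q_0\varphi_r\|_{\TV}=o(\eta).
\end{equation}
In particular, the constants \eqref{eq:cd} give an error $O(\eta)$.

Every other normalization replaces $F(z)$ by $F(z+\alpha+\beta z)$, with $\alpha\in\R$ and $\beta>-1$. If its error is $O(\eta)$, then \eqref{eq:lead} gives $\Phi_r(z+\alpha+\beta z)-\Phi_r(z)=O(\eta)$ at $z=0$ and $z=1$. Since $\varphi_r\ge c_0$ on $[-2,2]$, this forces $\alpha,\beta=O(\eta)$. For such $\alpha,\beta$, Lemma \ref{lem:phi}(iii) and \eqref{eq:lead} give
\[
F(z+\alpha+\beta z)=\Phi_r+(\alpha+\beta z+Q_0)\varphi_r+o(\eta)\quad\text{in }\|\cdot\|_{\TV}.
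\]
By Lemma \ref{lem:phi}(ii), the minimum of $\|(\alpha+\beta z+Q_0)\varphi_r\|$ has order $\eta$ and is attained with $\alpha,\beta=O(\eta)$. Therefore
\begin{equation}\label{eq:best}
\Delta_{n,r}(p)\sim\min_{\alpha,\beta}\|(\alpha+\beta z+Q_0)\varphi_r\|\asymp\eta.
\end{equation}

(i) This follows from \eqref{eq:best}, since $\tilde\gamma=\theta m(L)(p-p_{n,r})$.

(ii) By Lemma \ref{lem:quantile}, $\tilde\gamma\sim(p-v)/(vL)$ for fixed $p\ne v$, and $\tilde\gamma\sim-(1-v)/(vL^2)$ for $p=v$. In both cases the cubic term of $Q_0$ is negligible. So \eqref{eq:best} gives $\Delta_{n,r}(p)\sim K_2(r)|\tilde\gamma|/\sqrt r$.

(iii) The minimum in \eqref{eq:best} is at least $K_3(r)|\sigma|/r$. Equality holds for a suitable quadratic coefficient of size $O(|\sigma|/r)$, which is produced by a power $p=p_{n,r}+O(r^{-1/2}L^{-2})$. This proves (iii) for the infimum over $0<p\le2v$. It remains to show, in the Kolmogorov norm, that
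\begin{equation}\label{eq:largep}
\inf_{p\ge2v}\Delta_{n,r}(p)\ge\frac{c_0}{\sqrt r\,L}.
\end{equation}

For $0<y_{-1}<y_0<y_1$, the ratio
\begin{equation}\label{eq:ratio}
\varrho(p)=\frac{y_1^p-y_0^p}{y_0^p-y_{-1}^p}=\int_1^{y_1/y_0}x^{p-1}dx\Big/\int_{y_{-1}/y_0}^1x^{p-1}dx
\end{equation}
increases with $p$. Choose $y_i$ so that $\Pp(|M_{n,r}|\le y_i)=\Phi_r(i)$ for $i=-1,0,1$. At $p=2v$ we have $\eta\sim1/(\sqrt rL)$, and \eqref{eq:lead} shows that the corresponding quantiles of $Y$ are $i+\eta i^2/2+o(\eta)$. The ratio is invariant under affine maps of the $y_i^p$, so for all $p\ge2v$,
\[
\varrho(p)\ge\varrho(2v)=1+\frac{1+o(1)}{\sqrt r\,L}.
\]
On the other hand, suppose that a normalization of $|M_{n,r}|^p$ has a sufficiently small Kolmogorov error $e_0$. On the $z$ scale its three quantiles are then $i+O(e_0)$, so $\varrho(p)\le1+Ce_0$, with $C$ independent of $p$. This proves \eqref{eq:largep}.

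Finally, positivity and convergence of $K_j(r)$ follow from Lemma \ref{lem:phi}(ii). By symmetry and convexity, the minimum defining $K_2(\infty)$ may be taken over even polynomials. The substitution $y=z^2/2$ then shows that $\sqrt{2\pi}K_2(\infty)$ equals
\[
\min_w\int_0^\infty|y-w|e^{-y}dy=\log2\qquad\text{and}\qquad\min_w\sup_{y\ge0}|y-w|e^{-y}=w_0
\]
in the total variation and Kolmogorov norms, respectively. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:joint}.}
(i) By passing to subsequences, we may assume that $\Sigma$ is bounded or tends to infinity, and that $k$ is constant or tends to infinity.

\emph{Case 1: $\Sigma$ is bounded.} Put $\eta_0=|\gamma|+|\sigma|\asymp\Sigma/\sqrt k$. Then $\eta_0\to0$ and $k=O(L^6)$. Let $A=\sqrt L$. Let $\bar s$ be the $C^1$ function that equals $s$ on $[-A,A]$ and is affine on each of the two remaining half-lines. Lemma \ref{lem:quantile} gives $\sup|\bar s'-1|\le C\mu A\to0$ and
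\begin{equation}\label{eq:sbar}
\bar s(y)=y-\frac\gamma2y^2-\frac\sigma6y^3+h_*(y),\qquad|h_*|+|h_*'|\le o(\eta_0)(1+y^4).
\end{equation}
For $|y|\le A$, this is Taylor's formula with \eqref{eq:nu}. For $|y|>A$, it follows from $|h_*|+|h_*'|\le C\eta_0|y|^3\le C\eta_0y^4/A$.

Put $Y_j=(|M_{n,j}|^p-U_p(L))/U_p'(L)$. If $|T_{n,j}-L|\le A/2$, then $Y_j=\bar s^{-1}(T_{n,j}-L)$. Markov's inequality gives $\Pp(u_1>A/2)\le ke^{-A/2}$ and $\Pp(u_k<-A/2)\le e^{-A/2}$. Hence, by Lemma \ref{lem:poisson},
\begin{equation}\label{eq:reduce}
d_{\TV}\big((Y_j)_{j\le k},(\bar s^{-1}(u_j))_{j\le k}\big)\le\frac kn+(k+1)e^{-A/2}=o(\eta_0).
\end{equation}

Every normalization compares $((Y_j-\alpha)/(1+\beta))_{j\le k}$ with $(u_j)_{j\le k}$, for some $\alpha\in\R$ and $\beta>-1$. Suppose that $\eta=\eta_0+|\alpha|+|\beta|$ satisfies
\begin{equation}\label{eq:local}
\eta\to0,\qquad\sqrt k\eta=O(1).
\end{equation}
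By \eqref{eq:sbar}, Lemma \ref{lem:lan} applies with
\[
\tau(u)=\bar s(\alpha+(1+\beta)u),\qquad Q(u)=\alpha+\beta u-\frac\gamma2u^2-\frac\sigma6u^3.
\]
In view of \eqref{eq:reduce}, the distance has order $\sqrt k\eta$. If $k\to\infty$, it is asymptotic to $\Psi(\sqrt k\|Q-Q'\|_2)$.

The Laguerre polynomials
\[
\mathcal L_0=1,\qquad\mathcal L_1=1-u,\qquad\mathcal L_2=1-2u+\frac{u^2}2,\qquad\mathcal L_3=1-3u+\frac{3u^2}2-\frac{u^3}6
\]
are orthonormal for $\|\cdot\|_2$, and
\[
Q-Q'=\alpha\mathcal L_0+(\gamma+\sigma-\beta)\mathcal L_1-(\gamma+2\sigma)\mathcal L_2+\sigma\mathcal L_3.
\]
Thus $\sqrt k\|Q-Q'\|_2\ge\Sigma$, with equality at $\alpha=0$ and $\beta=\gamma+\sigma$. These values give the constants stated in the theorem, and they prove the upper bounds.

For the lower bounds, take a normalization whose distance is within $o(\eta_0)$ of $D_{n,k}(p)$. It is enough to verify \eqref{eq:local}. If $k$ is constant, the distance tends to zero and $Y_k$ converges in law to $u_k$. The convergence of types theorem then gives $\alpha,\beta\to0$.

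If $k\to\infty$, the distance stays bounded away from one, by the upper bound. For fixed $B$, let $\mathcal B$ be the set of $x\in\R^k$ with
\[
|x_k|\le B/\sqrt k,\qquad|x_{\lceil k/2\rceil}-\log2|\le B/\sqrt k.
\]
For large $B$, the vector $(u_j)$ lies in $\mathcal B$ with probability arbitrarily close to one. So does $(Y_j)$, by \eqref{eq:sbar}, \eqref{eq:reduce} and $\eta_0=O(k^{-1/2})$. Consequently, for some fixed $B$, the sets $\mathcal B$ and $\alpha+(1+\beta)\mathcal B$ intersect for all large $n$. Subtracting the two constrained coordinates gives $\beta=O(k^{-1/2})$, and then $\alpha=O(k^{-1/2})$. This is \eqref{eq:local}.

\emph{Case 2: $\Sigma\to\infty$.} For $j\le k$ and $t=\log(n/j)$, Lemma \ref{lem:quantile} gives
\[
\Sigma_{n,j}(p)\asymp\sqrt j\,\big(|p-p^*(t)|/t+t^{-3}\big).
\]
Fix $B>0$, and let $j\le k$ be the first index with $\Sigma_{n,j}(p)\ge B$. Then $j\to\infty$, since $\Sigma_{n,j}(p)\le C\sqrt j/L$. As $p^{*\prime}(t)=O(t^{-2})$, we also have $\Sigma_{n,j}(p)\le C\Sigma_{n,j-1}(p)\le CB$. Case 1 therefore applies to $j$, and
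\[
\liminf D_{n,k}(p)\ge\liminf D_{n,j}(p)\ge\Psi(B).
\]
Letting $B\to\infty$ gives $D_{n,k}(p)\to1$. This completes the proof of (i).

(ii) Put $N=\log n$. By Lemma \ref{lem:quantile},
\[
\Sigma\sim\frac{|p-v|\sqrt k}{vL}\quad\text{for fixed }p\ne v,\qquad\Sigma\sim\frac{|1-v|\sqrt k}{vL^2}\quad\text{for }p=v.
\]
The minimum of $\Sigma$ over $0<p\le2v$ is $\sqrt k|\sigma|$, attained at $p=p^*(L)-2\sigma/m(L)$. In all three expressions $L$ may be replaced by $N$ inside $\Psi$. Indeed, $L\sim N$ when $k\le N^7$, and otherwise the arguments of $\Psi$ tend to infinity. So (i) proves (ii), provided that powers $p\ge2v$ do no better.

If $k\le N^3$, then \eqref{eq:largep} gives $D_{n,k}(p)\ge\Delta_{n,1}(p)\ge c_0/N$ for all $p\ge2v$. This is of larger order than $\sqrt k|\sigma|=O(N^{-3/2})$.

If $k>N^3$, put $j=\lfloor N^3/4\rfloor$ and consider the affine invariant statistic
\[
\mathcal R(x)=\frac{x_j-x_{2j}}{x_{2j}-x_{4j}}.
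\]
At $x=(\xi_i)_{i\le k}$ it equals $1+O_{\Pp}(j^{-1/2})=1+o_{\Pp}(1/N)$. By Lemma \ref{lem:poisson},
\[
T_{n,ij}=\log\frac n{ij}+o_{\Pp}(1/N)\qquad(i=1,2,4).
\]
Expand $U_{2v}$ to second order about $t=\log(n/(2j))$, where $\gamma_{2v}(t)\sim1/N$. At $x=(|M_{n,i}|^{2v})_{i\le k}$ this gives
\[
\mathcal R=1+\frac{\log2}N+o_{\Pp}(1/N).
\]
On the event $\{M_{n,4j}>0\}$, whose probability tends to one, the statistic increases with $p$ by \eqref{eq:ratio}. Hence $\{\mathcal R>1+1/(2N)\}$ has probability tending to one for the powered sample, uniformly over $p\ge2v$ and all normalizations. For $(\xi_i)_{i\le k}$ its probability tends to zero. Thus $\inf_{p\ge2v}D_{n,k}(p)\to1$, which proves (ii). \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item de Haan, L. and Resnick, S. (1996). Second-order regular variation and rates of convergence in extreme-value theory. \emph{Ann. Probab.} 24, 97--124.
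\item D\"umbgen, L., Samworth, R. and Wellner, J. (2021). Bounding distributional errors via density ratios. \emph{Bernoulli} 27; arXiv:1905.03009.
\item Falk, M. (1986). Rates of uniform convergence of extreme order statistics. \emph{Ann. Inst. Statist. Math.} 38, 245--262.
\item Falk, M. (1990). A note on generalized Pareto distributions and the $k$ upper extremes. \emph{Probab. Theory Related Fields} 85, 499--503.
\item Falk, M. (1995). LAN of extreme order statistics. \emph{Ann. Inst. Statist. Math.} 47, 693--717.
\item Gasull, A., Jolis, M. and Utzet, F. (2015). On the norming constants for normal maxima. \emph{J. Math. Anal. Appl.} 422; arXiv:1308.5541.
\item Hall, P. (1979). On the rate of convergence of normal extremes. \emph{J. Appl. Probab.} 16, 433--439.
\item Hall, P. (1980). Estimating probabilities for normal extremes. \emph{Adv. Appl. Probab.} 12, 491--500.
\item Jia, P. and Li, T. (2014). Higher-order expansions for distributions of extremes from general error distribution. \emph{J. Inequal. Appl.} 2014, 213.
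\item Lei, L., Ma, Y. and Tian, B. (2025). Revisit on the convergence rate of normal extremes. arXiv:2507.09496.
\item Li, T. and Peng, Z. (2018). Moments convergence of powered normal extremes. Preprint version: arXiv:1607.02245.
\item Lu, Y. and Peng, Z. (2019). Distributional expansions of powered order statistics from general error distribution. arXiv:1905.01397.
\item Peng, Z., Nadarajah, S. and Lin, F. (2010). Convergence rate of extremes for the general error distribution. \emph{J. Appl. Probab.} 47, 668--679.
\item Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer, New York.
\item Teugels, J. L. and Vanroelen, G. (2004). Box--Cox transformations and heavy-tailed distributions. \emph{J. Appl. Probab.} 41A, 213--227.
\item Wadsworth, J. L., Tawn, J. A. and Jonathan, P. (2010). Accounting for choice of measurement scale in extreme value modeling. \emph{Ann. Appl. Stat.} 4, 1558--1578.
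\item Zhou, W. and Ling, C. (2016). Higher-order expansions of powered extremes of normal samples. \emph{Statist. Probab. Lett.} 111; arXiv:1512.08879.
\end{list}}

\end{document}
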